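# Strong regularity and pseudopower expansions for inequality constraints in Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract** : We determine the Banach lattices $Y$ in which a system with the constraint $y\ge 0$, and a multiplier normed in the dual of $Y$, can have a strongly regular solution. Up to lattice isomorphism, they are the products $M\times L^2\times(L^1\cap L^2)\times L^1$, where $M$ is a closed sublattice of $L^2+L^\infty$ containing the constants. The same decomposition describes the possible slacks and multipliers. No monotonicity, symmetry or optimality is assumed. In particular, the only reflexive examples are the $L^2$ spaces. For smooth one-parameter perturbations of such systems, we deduce that a strongly regular solution always has a right derivative. If $Y$ has no infinite dimensional Hilbert projection band, the pseudopower expansion of Bonnans and Sulem is always a Taylor expansion, convergent for analytic data. If $Y$ has such a band, every possible slack–multiplier pair occurs in a strongly regular convex quadratic program whose solution has no second order expansion with cubic remainder.

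**Key Words** : generalized equations, strong regularity, complementarity, Banach lattices, two-norm discrepancy, pseudopower expansion.

## 1 Introduction

Bonnans and Sulem [2] expand the solution of a cone-constrained optimization problem to any order, assuming that its optimality system is strongly regular in the sense of Robinson [14]. They allow the constraint to take values in an arbitrary Banach space $Y$, and they choose their formalism so as to include nonreflexive spaces [2, Remark 4.1]. We ask how much of this generality can occur for inequality constraints.

A simple problem shows what is at stake:
$$\min_x\ \int \big(\tfrac12x^2-\theta x\big)\ ;\qquad 1+x-\eta\ge0 .$$
The multiplier is $\lambda=(\eta-\theta-1)^+$ and the solution is $x=\theta+\lambda$. On $(0,1)$, both are Lipschitz functions of $(\theta,\eta)$ when all spaces are $L^2$. If $x$ and the constraint are placed in $L^p$ with $p>2$, then $\theta$ ranges over the dual space and $x$ leaves $L^p$. One may wonder whether another cost and another space of unknowns would do better. On the real line the slack $1$ is not in $L^2$, yet the problem is strongly regular with $x\in L^2$ and $Y=L^2+L^\infty$, because the active set keeps a finite measure. So a Hilbert constraint space is not necessary either.

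Difficulties of this kind are familiar in optimal control, where they are avoided by using two norms (Malanowski [10]). The closest necessary conditions known to us concern the space of unknowns and start from a positivity assumption. A Banach space carrying a bounded coercive quadratic form is isomorphic to a Hilbert space, and Harder [7] proved the same for a reflexive space carrying a Legendre form. We assume no positivity, and we do not restrict the space of unknowns.

Our main result, Theorem 2.1, lists all Banach lattices $Y$, slacks and multipliers that are compatible with strong regularity. For instance, no choice of data gives a strongly regular solution when $Y=L^p(0,1)$ with $1<p<\infty$, $p\neq2$. When $Y=C[0,1]$ or $L^\infty(0,1)$, the slack must be bounded away from zero. Sections 3 and 4 contain the proof.

In section 5 we use this list to decide when the coefficients of the expansion really depend on the parameter. They do not for finitely many inequalities [2, Theorem 3.1]. We show that strong regularity reduces every system to that case, unless $Y$ has an infinite dimensional Hilbert projection band. We also obtain a right derivative of a strongly regular solution for every Banach lattice $Y$. Directional differentiability for lattice constraints goes back to Mignot [12] and Haraux [6] for coercive problems in Hilbert spaces. The Banach space results of Christof and Wachsmuth [4] assume a weak continuity or semicontinuity property of the linearized operator, which is not needed here.

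## 2 Strongly regular complementarity systems

Let $Y$ be a real Banach lattice, and let $X,E$ be Banach spaces. Products carry the maximum norm and the componentwise order. Set
$$W:=Y\times Y',\qquad \gamma(y,\lambda):=\langle\lambda,y\rangle,\qquad \Gamma:=\{w\in W_+\ ;\ \gamma(w)=0\}.$$
Given a $C^\infty$ mapping $F=(F_1,F_2):X\times Y'\times\mathbb R_+\to E\times Y$, we consider the system in $z=(x,\lambda)$
$$F_1(z,\varepsilon)=0,\qquad (F_2(z,\varepsilon),\lambda)\in\Gamma. \tag*{$(VI)_\varepsilon$}$$
For $F_1=\nabla f-(g'_x)^*\lambda$ and $F_2=g$, this is the optimality system of the problem $\min f$; $g\geq0$, in the standard form of [2, section 4.1].

Let $z^0=(x^0,\ell)$ solve $(VI)_0$. Its *slack* is $u:=F_2(z^0,0)$, and its *pair* is $w^0:=(u,\ell)\in\Gamma$. Define
$$T(x,y,\lambda):=F'_z(z^0,0)(x,\lambda)-(0,y).$$
With $x$ now denoting the increment of $x^0$, the linearized system with right hand side $\xi$ reads
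$$T(x,w-w^0)=\xi,\qquad w\in\Gamma. \tag{2.1}$$

**Definition 2.1** *The solution $z^0$ is strongly regular if, for small $\xi$, (2.1) has a unique solution $S(\xi)$ in a fixed neighborhood of $(0,w^0)$, and $S$ is Lipschitz. A point of $\Gamma$ is admissible if it is the pair of a strongly regular solution for some $X$, $E$, $F$.*

This is Robinson's definition, with the slack as an additional unknown. If $\beta$ is a Lipschitz constant of $S$, then
$$\|p-q\|\le\beta\|T(p-q)\|\quad\text{for all }p,q\in X\times\Gamma\text{ near }(0,w^0). \tag{2.2}$$

All our measure spaces are disjoint unions of finite measure spaces. We norm $L^1\cap L^2$ and its dual $L^2+L^\infty$ by
$$\|f\|_\cap:=\max(\|f\|_1,\|f\|_2),\qquad \|f\|_\Sigma:=\inf_{t\ge0}\{t+\|(|f|-t)^+\|_2\}.$$
A band projection $Q$ of $Y'$ is called *$\delta$-small* if $\|Q\ell\|\le\delta$ and $\|Q^*u\|\le\delta$, where $Y$ is viewed as a sublattice of $Y''$. It represents a set of constraints on which both the slack and the multiplier nearly vanish.

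**Theorem 2.1** *For $w^0=(u,\ell)\in\Gamma$, the following are equivalent.*

(i) *$w^0$ is admissible.*

(ii) *There exist $\delta,C>0$ such that, whenever $Q$ is $\delta$-small and $\mu_1,\dots,\mu_n\in QY'$ are pairwise disjoint,*
$$C^{-1}\sum_i\|\mu_i\|^2\le\Big\|\sum_i\mu_i\Big\|^2\le C\sum_i\|\mu_i\|^2. \tag{2.3}$$

(iii) *Up to a lattice isomorphism,*
$$Y=M\times L^2(\nu_2)\times(L^1\cap L^2)(\nu_3)\times L^1(\nu_4), \tag{2.4}$$
$$u=(1,0,0,0),\qquad \langle\ell,y\rangle=\int y_3\,d\nu_3+\int y_4\,d\nu_4,$$
*where $M$ is a closed sublattice of $(L^2+L^\infty)(\nu_1)$ containing $1$. Any factor may be zero.*

(iv) *$w^0$ is the pair of a strongly regular solution of the optimality system of a convex quadratic program.*

The first factor consists of the inactive constraints, the second of the degenerate ones, and the last two of the strongly active ones. Every space $C(K)$ is a possible $M$, with $\nu_1$ the counting measure.

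Clearly (iv) implies (i). To get (ii) from (i), we perturb the multiplier along the vertices of a cube and average the responses of the slack. Property (ii) says that small bands are Hilbert lattices, and (iii) follows by patching them together. Finally, (iii) provides an explicit chart of $\Gamma$, from which (iv) is read off.

**Remark 2.1** Nothing changes if $S$ is only required to be Hölder, or even uniformly continuous. Indeed, fix a small $\rho>0$. Let $p=(x,w)$ and $q=(x',w')$ be distinct points of $X\times\Gamma$ within $\rho$ of $(0,w^0)$, and set $s:=\rho/\|p-q\|$. The points
$$\big(s(x-x'),\ w\wedge w'+s(w-w')^+\big),\qquad \big(0,\ w\wedge w'+s(w-w')^-\big)$$
lie in $X\times\Gamma$, because their second components are dominated by multiples of $w$ and $w'$. They are within $3\rho$ of $(0,w^0)$, and their difference $s(p-q)$ has norm $\rho$. Uniform continuity gives $s\|T(p-q)\|\ge c(\rho)>0$, which is (2.2).

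## 3 Strong regularity and Hilbert bands

In this section $z^0$ is strongly regular, and we prove (ii).

### 3.1 Elimination of the unknown $x$

We need to replace nearly complementary pairs by complementary ones. If $(y,\lambda)\in W_+$, then $-\lambda$ is a $\langle\lambda,y\rangle$-subgradient at $y$ of the indicator function of $Y_+$. The lemma of Brøndsted and Rockafellar therefore takes the following form.

**Proposition 3.1** ([3]) *For all $w\in W_+$, $\operatorname{dist}(w,\Gamma)\le\sqrt{\gamma(w)}$.*

**Lemma 3.1** *There exist a linear subspace $\Lambda$ of $W$, constants $r,\kappa>0$ and a $\kappa$-Lipschitz map $R:B(w^0,r)\to\Gamma$ such that, for $w,w'\in W_+\cap B(w^0,r)$,*

(a) *$R(w)-w\in\Lambda$ and $\|R(w)-w\|\le\kappa\sqrt{\gamma(w)}$,*

(b) *if $w-w'\in\Lambda$, then $\|w-w'\|\le\kappa\big(\sqrt{\gamma(w)}+\sqrt{\gamma(w')}\big)$.*

**Proof** Let $\Lambda:=\{w\ ;\ T(x,w)=0\text{ for some }x\}$. For $w$ near $w^0$, write $S(T(0,w-w^0))=(x,R(w))$. Then $R$ is Lipschitz, $R(w)-w\in\Lambda$, and $R$ is the identity on $\Gamma$ near $w^0$. Hence $\|R(w)-w\|\le\kappa\operatorname{dist}(w,\Gamma)$ on a smaller ball, and Proposition 3.1 gives (a).

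Assume that $T(d,w-w')=0$. By (2.2) and homogeneity,
$$\|d\|\le\beta\|T(d,0)\|\le\beta\|T\|\,\|w-w'\|.$$
Moreover $T(x+d,R(w)-w^0)=T(0,w'-w^0)$. If $r$ is small, local uniqueness gives $R(w')=R(w)$, so (b) follows from (a). $\square$

### 3.2 An averaging argument

The next lemma is a nonlinear analogue of the usual extraction, by averaging over signs, of the diagonal of an operator. Set $\delta:=r/4$ and $C:=2\kappa^3$.

**Lemma 3.2** *Let $v_1,\dots,v_n\in Y_+$ and $\mu_1,\dots,\mu_n\in Y'_+$ have norms at most $1$, and set $v:=\sum v_i$, $\mu:=\sum\mu_i$. Let $(u',\ell')\in W_+$ be within $\delta$ of $w^0$, with*
$$\langle\ell',u'\rangle\le t^4,\qquad\langle\ell',v\rangle\le t^4,\qquad\langle\mu,u'\rangle\le t^4 .$$
*If $t>0$ is small enough, then*
$$\sum_i\langle\mu_i,v_i\rangle^2\le C\min(\|\mu\|^2,\|v\|^2)+O(t).$$
*The threshold for $t$ and the constant in $O(t)$ depend only on $n$, $r$, $\kappa$ and $\|w^0\|$.*

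**Proof** Let $s:=\delta/n$ and $\hat w:=(u'+sv,\ell')$. By (a),
$$\bar w=(\bar y,\bar\lambda):=R(\hat w)=\hat w+O(t^2).$$
For $\sigma\in\{0,1\}^n$, set
$$w_\sigma=(y_\sigma,\lambda_\sigma):=R\Big(\bar w+\big(0,\ t\sum_i\sigma_i\mu_i\big)\Big).$$
Since $R(\bar w)=\bar w$, we have $\|w_\sigma-\bar w\|\le\kappa t\|\mu\|$. Complementarity gives
$$\langle\lambda_\sigma,\bar y\rangle+\langle\bar\lambda,y_\sigma\rangle=-\langle\lambda_\sigma-\bar\lambda,\ y_\sigma-\bar y\rangle=O(t^2).$$
Both terms on the left are nonnegative. As $sv_i\le u'+sv=\bar y+O(t^2)$, we obtain
$$\langle\lambda_\sigma,v_i\rangle=O(t^2)\quad\text{for all }\sigma,i. \tag{3.1}$$

Let $\sigma,\sigma'$ differ only in position $i$, with $\sigma_i=1$. Set $a:=y_\sigma-y_{\sigma'}$ and $m:=u'\wedge y_\sigma\wedge y_{\sigma'}$. We remove the slack common to the two points by considering
$$w:=(m+a^+,\ \lambda_\sigma),\qquad w':=(m+a^-,\ \lambda_{\sigma'}+t\mu_i).$$
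Both points are positive and equal to $(u',\ell')+O(t)$. By (a), $w-w'=w_\sigma-w_{\sigma'}-(0,t\mu_i)$ belongs to $\Lambda$. From $m+a^+\le y_\sigma$, $m+a^-\le y_{\sigma'}$ and $m\le u'$ we get
$$\gamma(w)=0,\qquad \gamma(w')=t\langle\mu_i,m+a^-\rangle\le t^5+t\langle\mu_i,|a|\rangle .$$
Thus (b) gives
$$\|\lambda_\sigma-\lambda_{\sigma'}-t\mu_i\|^2\le\kappa^2\big(t^5+t\langle\mu_i,|a|\rangle\big).$$
Evaluating this functional at $v_i$ and using (3.1), we find
$$t\langle\mu_i,v_i\rangle^2\le\kappa^2\big\langle\mu_i,\ |y_\sigma-\bar y|+|y_{\sigma'}-\bar y|\big\rangle+O(t^2).$$

Let $b:=2^{-n}\sum_\sigma|y_\sigma-\bar y|$, so that $\|b\|\le\kappa t\|\mu\|$. Averaging over the edges of the cube in direction $i$ yields
$$t\langle\mu_i,v_i\rangle^2\le2\kappa^2\langle\mu_i,b\rangle+O(t^2).$$
Summing over $i$ gives the bound with $\|\mu\|^2$.

We have used only Lemma 3.1, the lattice operations, and the fact that the pairing is positive and bounded by the norms. These are symmetric in $Y$ and $Y'$. Exchanging their roles gives the bound with $\|v\|^2$. $\square$

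### Proof of Theorem 2.1, (i) ⇒ (ii)

Let $Q$ be $\delta$-small. We may assume that the $\mu_i\in QY'$ are positive, nonzero and of norm at most $1$. Let $\mu:=\sum\mu_i$ and $\ell':=\ell-Q\ell$.

The order interval $[0,\mu]$ is weak\* compact and contained in $QY'$. By the minimax theorem,
$$\inf_{\|h\|\le\delta}\langle\mu,(u-h)^+\rangle=\inf_{\|h\|\le\delta}\ \max_{0\le\rho\le\mu}\langle\rho,u-h\rangle=\max_{0\le\rho\le\mu}\big(\langle\rho,u\rangle-\delta\|\rho\|\big)=0 .$$
Taking $u':=(u-|h|)^+$, we obtain $0\le u'\le u$ and $\|u'-u\|\le\delta$, with $\langle\mu,u'\rangle$ as small as we wish. Also $\langle\ell',u'\rangle=0$.

The functionals $\mu_0:=\ell',\mu_1,\dots,\mu_n$ are disjoint, so their supremum is their sum. By the Riesz–Kantorovich formula, any $y\in Y_+$ can be written as $y=\sum_{j=0}^nv_j$, with $v_j\ge0$ and $\sum_{i\ne j}\langle\mu_i,v_j\rangle$ arbitrarily small.

For each $i\geq1$, choose a positive unit vector that almost norms $\mu_i$, and let $v_i$ be the $i$-th piece of such a decomposition of it. Lemma 3.2 gives in the limit $\sum\|\mu_i\|^2\le C\|\mu\|^2$.

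Next fix a positive unit vector $y$. Apply Lemma 3.2 to the pieces $v_1,\dots,v_n$ of $y$ and to the functionals $\mu_i/\|\mu_i\|$. As $\|v\|\le1$, the limit is $\sum\langle\mu_i,y\rangle^2/\|\mu_i\|^2\le C$. By the Cauchy–Schwarz inequality, $\langle\mu,y\rangle^2\le C\sum\|\mu_i\|^2$. This proves (2.3). $\square$

## 4 Structure of the constraint space

### 4.1 Patching the small bands

Assume (ii), and write "small" for "$\delta$-small". We use the following standard facts (see [9, section 1.b] and [11, sections 1.4, 2.1, 2.4]).

- **Representation.** A Banach lattice whose norm is $p$-additive on disjoint elements ($p=1,2$) is lattice isometric to an $L^p$ space. A principal ideal, with its order unit norm, is lattice isometric to a space $C(K)$.
- **Carriers.** For $y\in Y_+$, let $P_y$ be the projection of $Y'$ onto the disjoint complement of $\{\mu\ ;\ \langle|\mu|,y\rangle=0\}$. Then $P_y^*v=v$ for $v$ in the ideal generated by $y$. If $v\in Y$ and $v\wedge y=0$, then $P_yP_v=0$ and $P_y^*v=0$ (Nakano).
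- **Order continuity.** If all order bounded disjoint sequences of $Y$ tend to zero in norm, then the norm is order continuous and $Y$ is an ideal of $Y''$.

For $y,\mu\ge0$ and $t>0$, it follows that
$$P^*_{(y-tu)^+}u\le y/t,\qquad Q\ell\le\mu/t\ \text{ if $Q$ projects onto the band generated by }(\mu-t\ell)^+. \tag{4.1}$$

Let $Q$ be small. For $\mu\in QY'$, consider $\limsup_\pi\big(\sum_{P\in\pi}\|P\mu\|^2\big)^{1/2}$, where $\pi$ runs through the finite partitions of $Q$ into band projections, directed by refinement. This is a $2$-additive lattice norm, and by (2.3) it is within a factor $\sqrt C$ of the given one. So $QY'$ and its dual $Q^*Y''$ can be identified with one space $L^2$, with the integral pairing. (This is the classical characterization of $L^2$ by two-sided estimates, see [9].)

Now let $(Q_\alpha)$ be a disjoint family of small projections, with $Q_\alpha Y'=L^2(\Omega_\alpha)$. For a finite index set $I$, write $Q_I:=\sum_{\alpha\in I}Q_\alpha$ and $\Omega_I:=\bigsqcup_{\alpha\in I}\Omega_\alpha$. Multiplication by the indicator of a measurable $A\subset\Omega_I$ is a band projection $Q_A$ of $Y'$. If $Q_A$ is small, then (2.3) and duality give
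$$C^{-1}\|f\|_2\le\|f\|\le C\|f\|_2 \tag{4.2}$$
on both $Q_AY'$ and $Q_A^*Y''$. The next lemma shows that this local information determines the norm.

**Lemma 4.1** *Let $\nu$ be a finite measure on $\Omega$, and let $\|\cdot\|$ be a lattice norm on $L^2(\nu)$ with $\|1\|\le c$. Assume that $\Omega$ has a finite partition into sets $\Omega_\alpha$ with $\|1_{\Omega_\alpha}\|\le\delta$. Assume that (4.2) holds whenever $f$ vanishes outside a set $A$ with $\|1_A\|\le\delta$. Then $\|\cdot\|$ is equivalent to $\|\cdot\|_\Sigma$, with constants depending only on $c$, $\delta$, $C$.*

**Proof** For $f\neq0$ and $t:=\|f\|/\delta$, the set $A=\{|f|>t\}$ satisfies $\|1_A\|\le\delta$. Hence $\|f\|_\Sigma\le(\delta^{-1}+C)\|f\|$.

Conversely, let $a:=\delta/(2C)$ and $\nu(A)\le a^2$. By (4.2), any subset of $A$ whose indicator has norm at most $\delta$ has in fact an indicator of norm at most $\delta/2$. Adding the sets $A\cap\Omega_\alpha$ one at a time, we get $\|1_A\|\le\delta/2$. For $g\in L^2$, apply this to $A=\{|g|>\|g\|_2/a\}$. We obtain $\|g\|\le(C+c/a)\|g\|_2$. Taking $g=(|f|-t)^+$ and using $|f|\le t+g$ completes the proof. $\square$

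### Proof of Theorem 2.1, (ii) ⇒ (iii)

*Step 1: the closed ideal $Y_1$ generated by $u$ is a projection band.* Let $y\ge0$ and $n>\|y\|/\delta$. Set $Q:=P_{(y-nu)^+}P_u$. Since $P_u\ell=0$, (4.1) shows that $Q$ is small.

For $m\ge n$, the element $y\wedge mu-y\wedge nu$ is dominated by both $(y-nu)^+$ and $mu$, so it belongs to $Q^*Y''$. These elements form a bounded increasing sequence in an $L^2$ space. Thus $y\wedge mu$ converges in norm to some $y_1\in Y_1$. The remainder $y-y_1=\lim(y-mu)^+$ is disjoint from $u$, because
$$(y-mu)^+\wedge u=y\wedge(m+1)u-y\wedge mu\to0 .$$

The functional $\ell$ vanishes on $Y_1$, and property (ii) passes to projection bands of $Y$. It remains to treat two cases separately.

*Step 2: the case $Y=Y_1$, $\ell=0$.* Take a maximal disjoint family $(Q_\alpha)$ of nonzero small projections. Every nonzero $\mu\ge0$ satisfies $\langle\mu,u\rangle>0$, so $Q_\alpha^*u$ is positive almost everywhere on $\Omega_\alpha$. After a change of density, $Q_\alpha^*u=1$ and $\Omega_\alpha$ has finite measure. By Lemma 4.1, the norm of $Q_I^*Y''$ is equivalent to $\|\cdot\|_\Sigma$, uniformly in $I$.

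Let $Q_\infty$ be the projection complementary to $\sup Q_\alpha$. For $y\neq0$ and $t:=\|y\|/\delta$, the projection $Q_\infty P_{(|y|-tu)^+}$ is small, hence zero by maximality. Therefore $|Q_\infty^*y|\le tQ^*_\infty u$. Identify the ideal generated by $Q_\infty^*u$ with $C(K)$. Then
$$\|Q_\infty^*y\|_\infty\le\|y\|/\delta,\qquad \|Q^*_\infty y\|\le\|u\|\,\|Q^*_\infty y\|_\infty .$$

Give $K$ the counting measure, for which $\|\cdot\|_\Sigma=\|\cdot\|_\infty$. The map $Jy:=(Q_\infty^*y,(Q_\alpha^*y)_\alpha)$ is a lattice homomorphism into the measurable functions on $K\sqcup\bigsqcup\Omega_\alpha$, and $Ju=1$. The quantity $\|Jy\|_\Sigma$ is equivalent to
$$\|Q_\infty^*y\|_\infty+\sup_I\|Q_I^*y\|_\Sigma .$$
Since $\|y-Q_\infty^*y\|=\sup_I\|Q_I^*y\|$, it is also equivalent to $\|y\|$. We take $M:=JY$.

*Step 3: the case $u=0$.* We first prove order continuity. Suppose that $0\le y_k\le y$ are disjoint and $\|y_k\|>2c>0$. Choose $\rho_k\ge0$ in $P_{y_k}Y'$ with $\|\rho_k\|\le1$ and $\langle\rho_k,y_k\rangle\ge2c$. Fix $n$, and set $t:=n/\delta$ and $\mu_k:=(\rho_k-t\ell)^+$.

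The $\mu_k$ are disjoint. As $\sum\langle\ell,y_k\rangle<\infty$, we have $\langle\mu_k,y_k\rangle\ge c$ for large $k$. By (4.1), any $n$ of the $\mu_k$ generate a small band. Evaluating their sum at $y$ and using (2.3), we get $nc\le\sqrt{Cn}\,\|y\|$, which is false for large $n$.

So the norm is order continuous and $Y$ is an ideal of $Y''$. For every band projection $Q$ of $Y'$, the space $Q^*Y$ is then a projection band of $Y$ with dual $QY'$. If $Q$ is small, this band is reflexive and equals $Q^*Y''$.

The band of $Y'$ disjoint from $\ell$ is small, and it gives the factor $L^2(\nu_2)$. In the band generated by $\ell$, take a maximal disjoint family $(Q_\alpha)$ of nonzero small projections, and let $Q_3:=\sup Q_\alpha$. After a change of density, $Q_\alpha\ell=1$. By Lemma 4.1 applied to $Q_IY'$, and by duality, the norm of $Q_I^*Y$ is equivalent to $\|\cdot\|_\cap$, uniformly in $I$. The union of these spaces is dense both in $Q_3^*Y$ and in $(L^1\cap L^2)(\bigsqcup\Omega_\alpha)$. This gives the third factor, on which $\ell$ is the integral.

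Let $Q_4$ be the remaining projection. It dominates no nonzero small projection. By (4.1), every positive $\mu\in Q_4Y'$ with $\|\mu\|\le1$ satisfies $\mu\le\ell/\delta$. Hence $y\mapsto\langle\ell,|y|\rangle$ is an equivalent norm on $Q_4^*Y$. It is additive on positive elements, and we obtain $L^1(\nu_4)$. $\square$

### 4.2 A chart of the complementarity set

Assume now (iii). We construct an analogue of Minty's parametrization [13]. Let
$$G:=M\times L^2(\nu_2)\times(L^2+L^\infty)(\nu_3)\times L^\infty(\nu_4),\qquad e:=(1,0,-1,-1)\in G .$$
The sublattice $X_1:=M\cap L^2(\nu_1)$ is a Hilbert space for $\|\cdot\|_2$. We identify $p\in X_1\cap L^1$ with the functional $y\mapsto\int py$ on $M$. Then $\|p\|_2\le\|p\|_{M'}\le\|p\|_\cap$.

**Lemma 4.2** *The map $\phi(f):=((e+f)^+,(e+f)^-)$ is Lipschitz from $\{f\in G\ ;\ \|f\|<1/4\}$ into $\Gamma$, and $\phi(0)=w^0$. Every $w=(y,\lambda)\in\Gamma$ near $w^0$ equals $\phi(f)$, where $f=y-\lambda-e=O(\|w-w^0\|)$.*

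**Proof** If $\|g\|_\Sigma<1/4$, then $\{|g|>1/2\}$ has measure at most $1$. For functions supported in a set of measure at most $2$, we have $\|\cdot\|_\cap\le2\|\cdot\|_\Sigma$. Hence $g\mapsto(g-1)^+$ is Lipschitz from this ball into $L^1\cap L^2$. The first assertion follows.

The second is immediate for the last three factors, where multipliers are functions and complementarity is pointwise. In the first factor, let $(y,\lambda)$ be complementary with $\|y-1\|_\Sigma<1/4$. The restriction of $\lambda$ to $X_1$ is represented by some $p\in X_1$, with $p\ge0$ and $\|p\|_2\le\|\lambda\|$. Since $\int p\,(p\wedge y)\le\langle\lambda,y\rangle=0$, we have $py=0$. The set $\{y<1/2\}$ has finite measure, so $p\in L^1$.

Let $v\in M$ with $0\le v\le1$. Then $(v-2y)^+\in X_1$, while $v\wedge2y$ is annihilated by both $\lambda$ and $p$. So $\lambda$ and $p$ agree at $v$. Bounded functions are dense in $M$, hence $\lambda=p$. $\square$

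### Proof of Theorem 2.1, (iii) ⇒ (iv)

Let $X:=X_1\times L^2(\nu_2)\times(L^1\cap L^2)(\nu_3)\times L^1(\nu_4)$, which embeds in $Y$. Consider
$$\min_{x\in X}\ \tfrac12\big(\|x_1\|_2^2+\|x_2\|_2^2+\|x_3\|_2^2\big)+\langle\ell,x\rangle\ ;\qquad u+x\ge0 .$$
It has the solution $x=0$, with pair $w^0$. For $\xi=(\theta,\eta)\in X'\times Y$, system (2.1) reads
$$(x_1,x_2,x_3,0)-(\lambda-\ell)|_X=\theta,\qquad x-(y-u)=\eta .$$
By Lemma 4.2 we may write $(y,\lambda)=\phi(f)$. The system is then equivalent to
$$f_j=\theta_j-\eta_j\ \ (j=1,2,3),\qquad f_4=\theta_4,\qquad x_1=\theta_1+\lambda_1,\qquad x_j=\eta_j+y_j\ \ (j=2,3,4).$$
Its solution is thus locally unique and Lipschitz in $\xi$. $\square$

### 4.3 The classical spaces

We call *Hilbert band* a projection band of $Y$ that is lattice isomorphic to an $L^2$ space.

**Corollary 4.1** *Let $(u,\ell)\in\Gamma$.*

(i) *If $Y$ is reflexive, $(u,\ell)$ is admissible iff $Y$ is lattice isomorphic to an $L^2$ space.*

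(ii) *If $Y$ has no infinite dimensional Hilbert band, $(u,\ell)$ is admissible iff, up to a lattice isomorphism,*
$$Y=C(K)\times\mathbb R^p\times L^1(\nu),\qquad u=(1,0,0),\qquad\ell=(0,0,1). \tag{4.3}$$

(iii) *If $Y=C(K)$, $(u,\ell)$ is admissible iff $\{u=0\}$ is a finite set of isolated points. If $Y=L^1(\nu)$, it is admissible iff $\ell$ is bounded away from zero outside finitely many atoms.*

**Proof** Sufficiency is clear in each case from Theorem 2.1. Assume that the pair is admissible.

(i) Both $Y$ and $Y'$ have order continuous norms. So in any disjoint sequence of band projections of $Y'$, all but finitely many are small. Take a maximal disjoint family $(Q_\alpha)$ of nonzero small projections. The band complementary to $\sup Q_\alpha$ contains no infinite disjoint sequence of nonzero elements, so it is finite dimensional. By order continuity, $\sup Q_\alpha-Q_I$ is small for some finite $I$. Thus $Y'$ is a finite product of $L^2$ spaces.

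(ii) In (2.4), the second factor is finite dimensional. If $\nu_3$ had sets of arbitrarily small positive measure, some set of finite measure would carry an infinite dimensional Hilbert band. So it has none, and the third factor is $L^1(\nu_3)$.

Suppose that $\|\cdot\|_\infty$ is not dominated by a multiple of $\|\cdot\|_\Sigma$ on $M$. Then there are $f_k\in M_+$ with $\|f_k\|_\Sigma\le4^{-k}$ and $g_k:=(f_k-1)^+\ne0$. The support of $g_k$ has measure $O(16^{-k})$. Hence $g:=\sum g_k\in M$ has a support $A$ of finite measure.

For $f\in M_+$, the sequence $f\wedge ng$ converges to $1_Af$. So $1_AM$ is a projection band of $M$ and a closed sublattice of $L^2(A)$. It is infinite dimensional, as it contains nonzero functions with supports of arbitrarily small measure. This contradiction shows that $M$ is a closed sublattice of $L^\infty$ containing $1$, hence a space $C(K)$.

(iii) Normalized disjoint sequences are equivalent to the basis of $c_0$ in $C(K)$, and to the basis of $\ell^1$ in $L^1$. So (ii) applies. In (4.3), the last factor must be finite dimensional in the first case, and the first factor in the second case. $\square$

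**Remark 4.1** These results concern stability of the pair $(x,\lambda)$, with $\lambda$ measured in $Y'$. They do not exclude stability of $x$ alone, or stability with multipliers measured in another norm as in [10]. They do not cover order cones in Sobolev spaces, which are not Banach lattices.

## 5 Application to pseudopower expansions

Let $z^0$ be strongly regular. For small $\varepsilon$, $(VI)_\varepsilon$ has a unique solution $z^\varepsilon$ near $z^0$ [14]. We recall its pseudopower expansion, a technique that [2] takes from Bensoussan [1].

Let $\psi^k(z^1,\dots,z^{k-1})$ be the coefficient of $\varepsilon^k$ in the Taylor expansion of $F(z^0+\varepsilon z^1+\dots+\varepsilon^{k-1}z^{k-1},\varepsilon)$. Define $z^k(\varepsilon)$ recursively by requiring that $z^0+\sum_{j=1}^k\varepsilon^jz^j(\varepsilon)$ solve the linearized system with right hand side
$$\xi^k(\varepsilon):=-\sum_{j=1}^k\varepsilon^j\psi^j\big(z^1(\varepsilon),\dots,z^{j-1}(\varepsilon)\big).$$
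By [2, Theorem 2.1], each $z^k(\varepsilon)$ is bounded near $\varepsilon=0$, and this partial sum equals $z^\varepsilon+O(\varepsilon^{k+1})$.

**Theorem 5.1** *Let $z^0$ be a strongly regular solution of $(VI)_0$.*

(i) *$z^1(\varepsilon)$ converges in norm as $\varepsilon\downarrow0$, so $z^\varepsilon$ has a right derivative at $0$.*

(ii) *If $F$ is analytic near $(z^0,0)$, then $z^\varepsilon=z^0+\sum_{k\ge1}\varepsilon^kz^k(\varepsilon)$ for small $\varepsilon>0$, with absolute convergence.*

(iii) *If $Y$ has no infinite dimensional Hilbert band, each $z^k(\varepsilon)$ is constant on some interval $(0,\varepsilon_k)$. If moreover $F$ is analytic near $(z^0,0)$, then $z^\varepsilon$ is the sum of a convergent power series for small $\varepsilon\geq0$.*

**Proof** (i) We use the chart of Lemma 4.2. By dominated convergence, $\phi(\varepsilon f)=w^0+\varepsilon\phi'(f)+o(\varepsilon)$, where
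$$\phi'(f):=\big((f_1,f_2^+,0,0),\ (0,f_2^-,-f_3,-f_4)\big).$$
For $t\in[0,1]$, let $\phi_t:=(1-t)(\phi-w^0)+t\phi'$ and $\Psi_t(x,f):=T(x,\phi_t(f))$. We show that $\Psi_1$ is onto by the method of continuity [5, section 5.2].

Let $f,g$ be small, and set $d=(d_y,d_\lambda):=\phi_t(f)-\phi_t(g)$. Pointwise we have $d_y-d_\lambda=f-g$ and $d_yd_\lambda\le0$. Let $w^*=(y^*,\lambda^*)$ be the pointwise minimum of $\phi(0)$, $\phi(f)$ and $\phi(g)$. It is close to $w^0$. Also $d_\lambda=0$ where $y^*>0$, and $d_y=0$ where $\lambda^*>0$. Hence $w^*+sd^\pm\in\Gamma$ for all $s\geq0$.

Applying (2.2) with $s$ small gives $\|(x,d)\|\le\beta\|T(x,d)\|$ for all $x$. Since $\|f-g\|=O(\|d\|)$, the maps $\Psi_t$ are injective on a fixed ball $U$ about $0$, with uniformly Lipschitz inverses.

By Lemma 4.2, $\Psi_0(U)$ contains a ball about $0$. Suppose that $\Psi_{t'}(U)$ contains the closed ball of radius $b$. If $|t-t'|$ is below a fixed threshold, then $(\Psi_t-\Psi_{t'})\circ\Psi_{t'}^{-1}$ is $\frac12$-Lipschitz and vanishes at $0$. By the contraction principle, $\Psi_t(U)$ contains the ball of radius $b/2$. After finitely many steps, $\Psi_1(U)$ contains a ball. Being positively homogeneous, $\Psi_1$ is onto.

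Write $-\psi^1=\Psi_1(x,f)$. Then $\Psi_0(\varepsilon x,\varepsilon f)=-\varepsilon\psi^1+o(\varepsilon)$, and therefore
$$S(-\varepsilon\psi^1)=(0,w^0)+\varepsilon(x,\phi'(f))+o(\varepsilon).$$

(ii) We use Cauchy's majorants. Write $F(z^0+h,\varepsilon)=\sum F_{ij}(h,\dots,h)\varepsilon^j$, with $F_{ij}$ symmetric and $i$-linear. The scalar equation
$$\zeta=\beta\sum_{(i,j)\ne(0,0),(1,0)}\|F_{ij}\|\,\zeta^i\varepsilon^j$$
has an analytic solution $\zeta(\varepsilon)=\sum_{k\ge1}\zeta_k\varepsilon^k$. By induction on $k$, we have $\|\xi^k(\varepsilon)\|\le\zeta(\varepsilon)/\beta$ and
$$\|z^k(\varepsilon)\|\le\beta\|\psi^k\|\le\zeta_k \tag{5.1}$$
on an interval independent of $k$. Hence the series converges absolutely to some $z$, and $\xi^k(\varepsilon)$ converges to
$$F(z^0,0)+F'_z(z^0,0)(z-z^0)-F(z,\varepsilon). \tag{5.2}$$
So $z$ solves the linearized system with right hand side (5.2), which means that $z=z^\varepsilon$.

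(iii) We may assume (4.3). Near $w^0$, the multiplier vanishes on the factor $C(K)$ and the slack vanishes on the factor $L^1$. So $X\times\Gamma-(0,w^0)$ coincides near $0$ with a union of $2^p$ convex cones $D_J$, one for each active set in $\mathbb R^p$. Each $D_J$ is defined in the closed subspace $V_J:=D_J-D_J$ by the nonnegativity of $p$ coordinates. By (2.2), $T$ is bounded below on $V_J$, so $TV_J$ is closed.

Let $\xi(\varepsilon)$ be analytic with $\xi(0)=0$. For some $J$, we have $\xi(\varepsilon)\in TD_J$ along a sequence $\varepsilon\downarrow0$. By the identity theorem, $\xi(\varepsilon)\in TV_J$ for all small $\varepsilon$. The $p$ constrained coordinates of $(T|_{V_J})^{-1}\xi(\varepsilon)$ are analytic and nonnegative along the sequence, hence for all small $\varepsilon>0$. For such $\varepsilon$,
$$S(\xi(\varepsilon))=(0,w^0)+(T|_{V_J})^{-1}\xi(\varepsilon). \tag{5.3}$$

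If $z^1,\dots,z^{k-1}$ are constant near $0$, then $\xi^k$ is a polynomial of degree at most $k$. By (5.3), so is the $k$-th partial sum. Since $z^k(\varepsilon)$ is bounded, it is constant near $0$.

Finally let $F$ be analytic, and let $z^k,\psi^k$ denote these constant values. By (5.1), the series $z(\varepsilon):=\sum\varepsilon^kz^k$ and $\xi(\varepsilon):=-\sum\varepsilon^k\psi^k$ converge. By (5.3), the solution of the linearized system with right hand side $\xi(\varepsilon)$ is analytic. Its Taylor series is $z(\varepsilon)$, because $\xi-\xi^k=O(\varepsilon^{k+1})$. As $\xi(\varepsilon)$ equals (5.2) at $z=z(\varepsilon)$, we conclude that $z(\varepsilon)=z^\varepsilon$. $\square$

The hypothesis on $Y$ in (iii) cannot be weakened.

**Theorem 5.2** *Assume that $Y$ has an infinite dimensional Hilbert band, and let $w^0$ be admissible. Then there is a convex quadratic program, whose linear cost term is a polynomial in $\varepsilon$, with the following properties. At $\varepsilon=0$ its optimality system has a strongly regular solution with pair $w^0$. Its solution has no expansion $x^\varepsilon=x^0+\varepsilon x^1+\varepsilon^2x^2+O(\varepsilon^3)$ with constant coefficients.*

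**Proof** Property (ii) of Theorem 2.1 passes to the complementary band, on which we take an unperturbed program given by (iv). On the Hilbert band $L^2(\nu)$, the pair has the form $(b^+,b^-)$, and we take
$$\min\ \tfrac12\|x\|_2^2+\langle b^--\varepsilon h_1+\varepsilon^2h_2,\ x\rangle\ ;\qquad b^++x\ge0 .$$
This program is strongly regular, and $b^++x^\varepsilon=(b+\varepsilon h_1-\varepsilon^2h_2)^+$.

Choose disjoint sets $A_k$ of finite positive measure, on each of which $b$ is positive, negative or zero throughout. Passing to a subsequence, we may assume that $a_k:=\|b1_{A_k}\|_2\le64^{-k}$. Let $e_k$ be a unit vector of constant sign, supported in $A_k$, with $b1_{A_k}=a_ke_k$. Set
$$h_1:=\sum16^{-k}e_k,\qquad h_2:=\sum2^{-k}e_k,\qquad p_k(\varepsilon):=a_k+16^{-k}\varepsilon-2^{-k}\varepsilon^2 .$$

Then $\langle e_k,x^\varepsilon\rangle$ is the sum of a polynomial of degree at most $2$ and of $\pm p_k(\varepsilon)^-$. The latter term vanishes for small $\varepsilon>0$. An expansion as in the statement would therefore give $p_k(\varepsilon)^-\le c\,\varepsilon^3$ on an interval, uniformly in $k$. At $\varepsilon=4^{-k}$ this yields $32^{-k}\le(c+2)\,64^{-k}$, which fails for large $k$. $\square$

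Thus, among the Banach lattices of Theorem 2.1, parameter-dependent coefficients are needed exactly in those with an infinite dimensional Hilbert band. For the theory of generalized equations in other settings we refer to [8].
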